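# A SHORT PROOF OF THE ERROR BOUND FOR INTERMEDIATE CONDITIONAL EXTREMILES IN REPRODUCING KERNEL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Conditional extremiles can be estimated by kernel ridge regression with estimated weights, and Chen and Wang gave a non-asymptotic error bound for this estimator at intermediate levels. This paper proves their bound, as printed, from two elementary Hilbert space inequalities and Markov's inequality, with no consistency theory for the weights. We keep their setting: a bounded kernel, a source condition, a regression function in the reproducing kernel Hilbert space, and continuous errors with finite variance. Their rate parameter need only be $O(n^{1/2})$, which we deduce from their hypotheses, and the unspecified constant may depend on the distribution. The proof exploits slack in the bound, which does not tend to zero for bounded regularization parameters. We therefore also give a short proof of a bound with explicit constants, valid at levels $\tau\ge2^{-1/2}$, whose sampling term has order $n^{-1/2}$ at a fixed level and penalty. Extrapolation to extreme levels is not treated.

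*Key words and phrases:* Asymmetric least squares, extremiles, heavy tails, kernel ridge regression.

## 1. Introduction

In finance and insurance, the size of a rare loss matters as much as its probability. Quantiles record only the latter, which has motivated least squares alternatives such as expectiles (Newey and Powell, 1987) and extremiles (Daouia et al., 2019). Daouia et al. (2022) brought covariates into extremile estimation through local smoothing. To handle several covariates, Chen and Wang (in press) worked in a reproducing kernel Hilbert space (RKHS). They estimate the conditional distribution function by kernel quantile regression, and use it to weight a kernel ridge regression. Their Theorem 1, the non-asymptotic bound announced in their abstract, controls the error in the RKHS norm.

Bounds of this form go back to Smale and Zhou (2007), who treated unweighted regression with bounded responses by a Bennett inequality in Hilbert space. He et al. (2021) replaced boundedness with a tail condition on the noise. Mollenhauer et al. (2025) obtained excess risk bounds under three or more moments from a Fuk–Nagaev inequality. Extremile regression has the added difficulty that the weights and the fit come from the same sample, and Chen and Wang address it through the uniform consistency of the kernel quantile regression process.

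This paper shows that their Theorem 1 requires none of this analysis. We bound the estimator and the target separately, the first by its normal equation and the second by splitting the spectrum of the kernel at the square of the regularization parameter. The split produces exactly the exponent in their bound. Markov's inequality then completes the proof. So crude an argument can succeed only because the bound is too large to imply consistency. We therefore add a second bound, proved along the lines of Smale and Zhou (2007), that does not have this defect.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 concludes. Complete proofs are in the Supplementary Material that follows Section 6.

## 2. Preliminaries

### 2.1 Conditional Extremiles

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)\in\mathcal X\times\mathbb R$, where $\mathcal X\subseteq\mathbb R^p$ and the joint law $\rho_{\mathbf x,y}$ is fixed. The model is

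$$
y=f_0(\mathbf x)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf x)=0,\qquad \mathbb E(\varepsilon^2\mid\mathbf x)=\sigma^2(\mathbf x).
$$

Write $\sigma_i^2=\sigma^2(\mathbf x_i)$ and $\sigma^2=\mathbb E\varepsilon^2$. We assume $\sigma^2<\infty$; Remark 3 shows that finite conditional variances suffice for Theorem 1 when the levels tend to one. The conditional distribution function $F_{\mathbf x}$ of $y$ is assumed continuous, so $\sigma^2(\mathbf x)>0$.

Like Chen and Wang, we study the right tail. For $\tau\in[1/2,1)$, put

$$
r_\tau=\frac{\log(1/2)}{\log\tau}\ge1,\qquad J_\tau(t)=r_\tau t^{r_\tau-1},\qquad w=J_\tau(F_{\mathbf x}(y)).
$$

Given $\mathbf x$, the variable $F_{\mathbf x}(y)$ is uniform on $[0,1]$. The weight $w$ and the conditional extremile $\xi_\tau$ thus satisfy

$$
0\le w\le r_\tau,\qquad \mathbb E(w\mid\mathbf x)=1,\qquad \xi_\tau(\mathbf x)=\mathbb E(wy\mid\mathbf x), \tag{2.1}
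$$

where the last identity serves as the definition of $\xi_\tau$.

### 2.2 Reproducing Kernels

Let $K$ be a bounded Mercer kernel with RKHS $\mathcal H_K$, and put $K_{\mathbf x}=K(\mathbf x,\cdot)$, so that $f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_K$. We take $f_0\in\mathcal H_K$, since $\|f_0\|_K$ appears in the bound to be proved. The norm of $L^2_{\rho_{\mathbf x}}$ is written $\|\cdot\|_2$.

The integral operator $L_Kf=\mathbb E\{f(\mathbf x)K_{\mathbf x}\}$ satisfies $\langle L_Kf,g\rangle_K=\langle f,g\rangle_2$ for $g\in\mathcal H_K$. It is positive and self-adjoint on both $\mathcal H_K$ and $L^2_{\rho_{\mathbf x}}$, and it is compact. Let $\mu_j$ be its positive eigenvalues, with eigenfunctions $e_j=L_Ke_j/\mu_j$ orthonormal in $L^2_{\rho_{\mathbf x}}$. By the preceding identity, the functions $\mu_j^{1/2}e_j$ are orthonormal in $\mathcal H_K$.

## 3. Estimation of Intermediate Conditional Extremiles

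### 3.1 Problem Formulation

Fix levels $\tau_n\in[1/2,1)$ and parameters $\lambda_{1n}>0$. The intermediate case is $\tau_n\to1$ with $n(1-\tau_n)\to\infty$. Given a $[0,1]$-valued estimator $\widehat F_{\mathbf x}$, which may be computed from the same sample, define

$$
\widehat\xi_{\tau_n}=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\widehat w_i\{y_i-f(\mathbf x_i)\}^2+\lambda_{1n}\|f\|_K^2,
\qquad \widehat w_i=J_{\tau_n}(\widehat F_{\mathbf x_i}(y_i)). \tag{3.2}
$$

The weights lie in $[0,r_{\tau_n}]$. The objective is continuous and strongly convex, so it has a unique minimizer.

### 3.2 Quantile Regression Process Approximation

Chen and Wang fit kernel quantile regressions with penalty parameter $\lambda_{2n}$ at the levels $j/(s_n+1)$, $1\le j\le s_n$. They join the fitted values by a natural linear spline $t\mapsto\widehat q(t\mid\mathbf x)$. As usual, this means that the curve is linear between knots and constant beyond the two outer knots. Their estimator is

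$$
\widehat F_{\mathbf x}(y)=\inf\{t\in(0,1):\widehat q(t\mid\mathbf x)\ge y\}, \tag{3.3}
$$

where we set $\inf\emptyset=1$, and their tuning condition is

$$
n^{-1/4}s_n^{1/2}(\log n)^{1/2}(1+\kappa\lambda_{2n}^{-1/2})^{1/2}\to0, \tag{3.4}
$$

with $\kappa$ as in Assumption 1 below. We use (3.3) and (3.4) only to check that their setting is covered by ours.

## 4. Main Results

We work under three assumptions.

**Assumption 1.** $\|K_{\mathbf x}\|_K\le\kappa$ for all $\mathbf x\in\mathcal X$, where $\kappa>0$.

**Assumption 2.** For some $r\in[1/2,1]$, each $\xi_{\tau_n}$ lies in $L_K^r(L^2_{\rho_{\mathbf x}})$.

**Assumption 3.** The sequence $\alpha_n$ satisfies $0<\alpha_n\le c_0n^{1/2}$ for some constant $c_0$.

The first two are Assumptions 1 and 2 of Chen and Wang. Assumption 1 gives $|f(\mathbf x)|\le\kappa\|f\|_K$. Assumption 2 means that $\xi_{\tau_n}=\sum_j\mu_j^ra_je_j$ in $\mathcal H_K$ for square-summable $a_j$, and then

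$$
\|L_K^{-r}\xi_{\tau_n}\|_2^2=\sum_ja_j^2,\qquad
\|\xi_{\tau_n}\|_K^2=\sum_j\mu_j^{2r-1}a_j^2,\qquad
\|\xi_{\tau_n}\|_2^2=\sum_j\mu_j^{2r}a_j^2. \tag{4.5}
$$

Assumption 3 replaces their hypotheses on $\widehat F_{\mathbf x}$. They describe $\alpha_n$ as the convergence rate of $\widehat F_{\mathbf x}$, with error $O_p(\alpha_n)$. Since $\alpha_n$ appears in a denominator of their bound, $O_p(1/\alpha_n)$ may be intended. Both readings are covered.

**Proposition 1.** *Let $\widehat F_{\mathbf x}$ be given by (3.3), and let (3.4) hold. Fix $\mathbf x$ and put $E_n=\sup_y|\widehat F_{\mathbf x}(y)-F_{\mathbf x}(y)|$. Suppose that $\alpha_n>0$ is a convergence rate, in the sense that either* (i) *$E_n=O_p(\alpha_n)$ with $\alpha_n\to0$, or* (ii) *$E_n=O_p(1/\alpha_n)$. Then Assumption 3 holds.*

The next result therefore contains Theorem 1 of Chen and Wang.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\widehat F_{\mathbf x}$ be any $[0,1]$-valued estimator. There is a constant $C>0$, depending only on $\rho_{\mathbf x,y}$, $K$, $\kappa$ and $c_0$, with the following property. For every $n$ and every $\delta_n\in(0,1)$, the inequality*

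$$
\|\widehat\xi_{\tau_n}-\xi_{\tau_n}\|_K\le\log\frac4{\delta_n}\left(\frac{6\kappa r_{\tau_n}M_n^\xi}{\lambda_{1n}n^{1/2}}+\frac{C\kappa r_{\tau_n}^2M_n^\xi}{\lambda_{1n}\alpha_n}(1+\kappa\lambda_{1n}^{-1/2})+\lambda_{1n}^{2r-1}\|L_K^{-r}\xi_{\tau_n}\|_2\right) \tag{4.6}
$$

*has probability at least $1-\delta_n$, where*

$$
M_n^\xi=\max\Big\{\kappa\|f_0\|_K+\Big(\frac{2}{\delta_n}\sum_{i=1}^n\sigma_i^2\Big)^{1/2},\ \|\xi_{\tau_n}\|_K\Big\}.
$$

**Remark 1.** The first term of (4.6) is at least $6\kappa r_{\tau_n}\lambda_{1n}^{-1}(2n^{-1}\sum_i\sigma_i^2)^{1/2}$, and $n^{-1}\sum_i\sigma_i^2\to\sigma^2>0$ almost surely. The bound therefore diverges when $\tau_n\to1$ and $\lambda_{1n}$ is bounded. This is a property of the statement, whichever proof is used.

The next theorem removes the surplus factor $n^{1/2}$ from the sampling term. It measures the quality of the weights by

$$
\Delta_n=\Big[\frac1n\sum_{i=1}^n\{\widehat F_{\mathbf x_i}(y_i)-F_{\mathbf x_i}(y_i)\}^2\Big]^{1/2}.
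$$

**Theorem 2.** *Let Assumptions 1–2 hold, let $\tau_n\ge2^{-1/2}$, and let $\widehat F_{\mathbf x}$ be any $[0,1]$-valued estimator. For every $\delta_n\in(0,1)$, with probability at least $1-\delta_n$,*

$$
\begin{aligned}
\|\widehat\xi_{\tau_n}-\xi_{\tau_n}\|_K\le{}&\frac{3\kappa r_{\tau_n}\log(4/\delta_n)}{\lambda_{1n}n^{1/2}}\Big(\kappa\|f_0\|_K+\sigma\sqrt{2/\delta_n}\Big)\\
&+\frac{\kappa r_{\tau_n}^2\Delta_n}{\lambda_{1n}}\Big(\kappa\|f_0\|_K+\sigma\sqrt{2r_{\tau_n}/\delta_n}\Big)
+\lambda_{1n}^{r-1/2}\|L_K^{-r}\xi_{\tau_n}\|_2 .
\end{aligned} \tag{4.7}
$$

The three terms are the sampling error, the cost of estimating the weights, and the bias. If $\Delta_n=O_p(d_n)$, the estimator is consistent whenever

$$
\lambda_{1n}^{-1}\big(r_{\tau_n}n^{-1/2}+r_{\tau_n}^{5/2}d_n\big)+\lambda_{1n}^{r-1/2}\|L_K^{-r}\xi_{\tau_n}\|_2\to0 .
$$

We do not establish a rate $d_n$ for the particular estimator (3.3). Neither theorem requires one.

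**Remark 2.** Chen and Wang also state a result on extrapolation, their Theorem 2. It is displayed as an equality whose right side is strictly decreasing in $\delta_n$ and whose left side does not involve $\delta_n$. It cannot hold literally, because the events for $\delta_n=1/3$ and $\delta_n=1/4$ would have to intersect. We make no claim about a corrected version.

## 5. Comparisons and Discussion

### 5.1 Comparison with Earlier Proofs

As described in Section 5 of their paper, the derivation of Chen and Wang has three parts: uniform consistency of the quantile regression process with a rate for $\widehat F_{\mathbf x}$, a lemma on the empirical error, and a bound on the regularization bias. Our comparison rests on that description. The explicit formula for $\alpha_n$ in their supplement is neither used nor verified here.

The proof of Theorem 1 below has none of the three parts. Unlike the method of Smale and Zhou (2007), it also needs no regularized population solution, no operator inverse, and no concentration inequality for vectors. The two lemmas it uses are standard. Lemma 1 is the least squares case of the stability inequality for regularized kernel methods (Smale and Zhou, 2007; Steinwart and Christmann, 2008, Chapter 5). Lemma 2 is an additive form of the interpolation inequality of regularization theory (Engl et al., 1996). Our contribution is the observation that they suffice.

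Theorem 2 does follow the decomposition of Smale and Zhou (2007), and its bias estimate is theirs. The additions are the estimated weights and a splitting of the residual that requires only two moments.

### 5.2 Connection between the Two Bounds

Suppose that the errors are homoscedastic and $n(1-\tau_n)\ge1$. Then $r_{\tau_n}\le n$, so both large parentheses in (4.7) are at most $M_n^\xi$. On the event $\Delta_n\le C/\alpha_n$, the first two terms of (4.7) are therefore at most the first two terms of (4.6).

The bias exponents differ. The exponent $r-1/2$ agrees with Smale and Zhou (2007) and He et al. (2021), and the last term of (4.7) cannot be replaced by that of (4.6). To see this, let $y$ be standard normal and independent of $\mathbf x$, and take

$$
K\equiv\mu>0,\qquad \lambda_{1n}=\mu,\qquad r=1,\qquad \tau_n=2^{-1/2},\qquad \widehat F_{\mathbf x}=F_{\mathbf x}.
$$

The space $\mathcal H_K$ consists of the constants, with $\|a\|_K=|a|/\sqrt\mu$. The extremile is a constant $\xi>0$, and

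$$
\widehat\xi_{\tau_n}=\frac{\sum_i\widehat w_iy_i}{n+\sum_i\widehat w_i}\to\frac{\xi}{2}\quad\text{almost surely}.
$$

The error thus tends to $\xi/(2\sqrt\mu)$. For $\delta_n=1/2$, the modified bound would tend to $\xi\log8$, which is smaller when $\mu$ is small.

## 6. Conclusion

In the setting of Chen and Wang, their intermediate-level error bound follows from the boundedness of the weights, a spectral split, and Markov's inequality. The same stability lemma gives a second bound, for $\tau_n\ge2^{-1/2}$, which yields consistency when the weights are accurate enough and the penalty is suitably chosen. A rate for the quantile-based weights and a valid extrapolation theorem require separate arguments.

## Supplementary Material

Throughout, we abbreviate

$$
\xi=\xi_{\tau_n},\quad \widehat\xi=\widehat\xi_{\tau_n},\quad \lambda=\lambda_{1n},\quad b=r_{\tau_n},\quad \delta=\delta_n,
$$

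$$
\ell=\log(4/\delta),\quad B=\kappa\|f_0\|_K,\quad H=\|L_K^{-r}\xi\|_2,\quad M=M_n^\xi .
$$

Note that $b\ge1$, $\ell>1$ and $|f_0|\le B$.

### S1. Some Useful Lemmas

**Lemma 1.** *For every $g\in\mathcal H_K$,*

$$
\lambda\|\widehat\xi-g\|_K\le\Big\|\frac1n\sum_{i=1}^n\widehat w_i\{y_i-g(\mathbf x_i)\}K_{\mathbf x_i}-\lambda g\Big\|_K .
$$

**Proof.** The normal equation of (3.2) is $n^{-1}\sum_i\widehat w_i\{y_i-\widehat\xi(\mathbf x_i)\}K_{\mathbf x_i}=\lambda\widehat\xi$. With $d=\widehat\xi-g$, the vector on the right therefore equals $n^{-1}\sum_i\widehat w_id(\mathbf x_i)K_{\mathbf x_i}+\lambda d$. Its inner product with $d$ is at least $\lambda\|d\|_K^2$, because $\widehat w_i\ge0$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Under Assumption 2, $\|\xi\|_K\le\lambda^{2r-1}H+\|\xi\|_2/\lambda$.*

**Proof.** Considering the cases $\mu_j\le\lambda^2$ and $\mu_j>\lambda^2$ gives $\mu_j^{2r-1}\le\lambda^{4r-2}+\mu_j^{2r}/\lambda^2$. Multiply by $a_j^2$, sum using (4.5), and take square roots. ∎

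### S2. Proofs of the Main Results

**Proof of Proposition 1.** In case (i), $\alpha_n$ is bounded. For case (ii), let $t_1=1/(s_n+1)$. The spline is constant on $(0,t_1]$, so $\widehat F_{\mathbf x}$ takes no value in $(0,t_1)$. The continuous function $F_{\mathbf x}$ takes the value $t_1/2$, so $E_n\ge t_1/2$ for every sample. Hence $\alpha_n=O(s_n+1)$, and (3.4) gives $s_n=o(n^{1/2})$. ∎

**Proof of Theorem 1.** Put $S=\sum_i\sigma_i^2$ and $c=-\log\mathbb E\,e^{-\sigma^2(\mathbf x)}>0$. The nonnegative variables $S^{-1}\sum_i\varepsilon_i^2$ and $e^{cn-S}$ both have mean one. By Markov's inequality, with probability at least $1-\delta/2-\delta/4$,

$$
\sum_{i=1}^n\varepsilon_i^2\le\frac{2S}{\delta}\le M^2\qquad\text{and}\qquad cn\le S+\ell . \tag{S.1}
$$

We work on this event. Lemma 1 with $g=0$ and the Cauchy–Schwarz inequality give

$$
\|\widehat\xi\|_K\le\frac{\kappa b}{\lambda n}\sum_{i=1}^n|y_i|\le\frac{\kappa b}\lambda\Big(B+\frac M{\sqrt n}\Big).
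$$

Adding the bound of Lemma 2, we obtain

$$
\|\widehat\xi-\xi\|_K\le\frac{\kappa bM}{\lambda\sqrt n}+\frac{\kappa bD}{\lambda}+\lambda^{2r-1}H,
\qquad D=B+\frac{\|\xi\|_2}{\kappa b}. \tag{S.2}
$$

By (2.1), $\|\xi\|_2\le b(\mathbb Ey^2)^{1/2}$, so $D\le c_1:=B+(\mathbb Ey^2)^{1/2}/\kappa$. Also $\|\xi\|_2\le\kappa\|\xi\|_K$, so $D\le2M$. Hence (S.1) gives

$$
cnD^2\le SD^2+\ell D^2\le c_1^2M^2+4\ell M^2\le(c_1+2)^2\ell^2M^2 .
$$

By Assumption 3, $D\le C\ell M/\alpha_n$ with $C=c_0(c_1+2)/\sqrt c$. Since $b\ge1$ and $\ell>1$, each term of (S.2) is now at most the corresponding term of (4.6). ∎

**Remark 3.** The condition $\sigma^2<\infty$ was used only to bound $D$ uniformly in $n$. When $\tau_n\to1$, it can be weakened to $\sigma^2(\mathbf x)<\infty$, with $C$ then depending also on the sequence of levels. Indeed, $\xi(\mathbf x)$ is the mean of the distribution $F_{\mathbf x}^b$, so

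$$
\xi(\mathbf x)-f_0(\mathbf x)=\int\{F_{\mathbf x}(y)-F_{\mathbf x}(y)^b\}\,dy\ge0 .
$$

For $t\in[0,1]$, concavity in $b$ shows that $(t-t^b)/(b-1)$ is nonincreasing in $b>1$. Fix $m$ with $\tau_m>1/2$. For all but finitely many $n$ we have $\tau_n\ge\tau_m$, and then $\|\xi\|_2/b\le B+\|\xi_{\tau_m}-f_0\|_2/(r_{\tau_m}-1)<\infty$. We may thus take $c_1=\sup_nD$.

**Proof of Theorem 2.** The operators $A=(L_K+\lambda I)^{-1}L_K$ and $I-A$ are contractions on both $\mathcal H_K$ and $L^2_{\rho_{\mathbf x}}$. Put $g=A\xi$. Since $\mu_j^{r-1/2}\lambda^{3/2-r}\le\mu_j+\lambda$,

$$
\|g-\xi\|_K^2=\sum_j\Big(\frac{\lambda\mu_j^{r-1/2}}{\mu_j+\lambda}\Big)^2a_j^2\le\big(\lambda^{r-1/2}H\big)^2 . \tag{S.3}
$$

Split the residual as $y-g(\mathbf x)=v+u$, where

$$
v=\{(I-A)f_0\}(\mathbf x),\qquad u=\varepsilon-\{A(\xi-f_0)\}(\mathbf x).
$$

By (2.1), $\mathbb E(w^2\mid\mathbf x)\le b$ and $(\xi-f_0)(\mathbf x)=\mathbb E\{(w-1)\varepsilon\mid\mathbf x\}$. The Cauchy–Schwarz inequality gives $\|\xi-f_0\|_2^2\le(b-1)\sigma^2$. Using $\mathbb E(\varepsilon\mid\mathbf x)=0$ for the second bound and the triangle inequality for the third, we find

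$$
|v|\le B,\qquad \mathbb Eu^2\le b\sigma^2,\qquad \{\mathbb E(w^2u^2)\}^{1/2}\le b\sigma+\sqrt{b(b-1)}\,\sigma\le2b\sigma . \tag{S.4}
$$

Let $w_i,u_i,v_i$ be the values at the $i$-th observation. For $z\in\{u,v\}$, put

$$
Z_z=\Big\|\frac1n\sum_{i=1}^nw_iz_iK_{\mathbf x_i}-\mathbb E(wzK_{\mathbf x})\Big\|_K .
$$

By (2.1), $\lambda g=L_K(\xi-g)=\mathbb E\{w(v+u)K_{\mathbf x}\}$. The condition $\tau_n\ge2^{-1/2}$ means $b\ge2$, so $J_{\tau_n}$ is $b^2$-Lipschitz on $[0,1]$. Writing $\widehat w_i=w_i+(\widehat w_i-w_i)$ in Lemma 1 and applying the Cauchy–Schwarz inequality gives

$$
\lambda\|\widehat\xi-g\|_K\le Z_v+Z_u+\kappa b^2\Delta_n\Big\{B+\Big(\frac1n\sum_{i=1}^nu_i^2\Big)^{1/2}\Big\}. \tag{S.5}
$$

By independence, $\mathbb EZ_z^2\le\kappa^2\mathbb E(w^2z^2)/n$. Markov's inequality and (S.4) show that

$$
Z_u\le\frac{4\kappa b\sigma}{\sqrt{n\delta}}\qquad\text{and}\qquad\frac1n\sum_{i=1}^nu_i^2\le\frac{2b\sigma^2}{\delta}
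$$

fail with probabilities at most $\delta/4$ and $\delta/2$, respectively.

For $Z_v$, which vanishes if $B=0$, we use the inequality of McDiarmid (1989). It states that if a function $G$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\mathbb P(G>\mathbb EG+t)\le\exp\{-2t^2/(na^2)\}$ for $t>0$. Here $a=2\kappa bB/n$ and $\mathbb EZ_v\le\kappa bB/\sqrt n$, so

$$
Z_v\le\frac{\kappa bB}{\sqrt n}\big(1+\sqrt{2\ell}\big)
$$

fails with probability at most $\delta/4$.

All three bounds hold together with probability at least $1-\delta$. Since $1+\sqrt{2\ell}\le3\ell$ and $4\le3\sqrt2\,\ell$, they give

$$
Z_v+Z_u\le\frac{3\kappa b\ell}{\sqrt n}\Big(B+\sigma\sqrt{2/\delta}\Big).
$$

Substituting into (S.5), dividing by $\lambda$, and adding the bias bound from (S.3) proves (4.7). ∎
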